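# The Exact Asymptotic Risk of Plug-and-Play Robust Regression over Bounded Convex Structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** A plug-and-play procedure makes a structured regression method robust by calling its least squares solver on modified responses. We determine the limiting minimax risk of such procedures. The result covers independent responses from any closed convex noise model, and convex structures in $[0,R]^n$ of effective dimension $d$ with $1\ll d\ll n$. If the number of calls $K$ tends to infinity and $K\le e^{d/3}$, the limit is the largest variance $V$ of a prior under which the parameter is *mean independent* of the response. A pseudo-response iteration with a suitable score comes arbitrarily close to $V$. If $\log K\gg d$, the limit is the statistical optimum $U$, defined in the same way with *independence*. For Gaussian noise of variance $\sigma^2$ and a fraction $\epsilon$ of arbitrary outliers, $V\approx0.257\,\epsilon^2\sigma R$ while $U\sim(\pi/2)\epsilon^2\sigma^2$, as $\epsilon\to0$ and $R/\sigma\to\infty$. For well-separated outliers, small $\epsilon$ and large $R/\sigma$, we find $V\asymp\epsilon^3\sigma R$ while $U=0$. Assuming the $k$-part bipartite planted clique conjecture, these two Gaussian lower bounds extend to all polynomial-time estimators for $\ell_1$-constrained regression with an arbitrary design.

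## 1 Introduction

Structured regression fits a vector of means under a constraint such as monotonicity, convexity or an $\ell_1$ bound on the coefficients. Good least squares solvers exist for many constraints, but their output is sensitive to outliers. Chi and Chi (2022) fit the L$_2$E of Scott (2001) by calling such a solver repeatedly on pseudo-responses, and they prove that the limit points of their algorithm are stationary. This leaves open how accurate a plug-and-play fit can be, and whether some other use of the solver would do better. They also ask for a framework that goes beyond Gaussian noise.

We answer these questions in the minimax sense, for bounded convex structures whose effective dimension $d$ is large but small relative to $n$. Our contributions are as follows.

1) For every closed convex noise model, we find the limiting minimax risk of plug-and-play procedures, including the constant. It equals $V$ for a growing number of calls up to $e^{d/3}$, and it equals the statistical limit $U$ for superexponentially many calls (Theorem 1).

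2) The pseudo-response iteration is universal. With a suitable score it comes arbitrarily close to $V$ from any starting point (Propositions 1 and 2). Reweighting, trimming, annealing and restarts cannot lower this limit within $e^{d/3}$ calls.

3) Assuming a planted clique conjecture, the lower bound from any efficiently sampleable mean independent prior applies to all polynomial-time estimators for the box-constrained Lasso (Theorem 2).

4) We evaluate $V$ in two Gaussian outlier models (Theorems 3 and 4). For well-separated outliers and a large range, the global L$_2$E has risk below $V$, so $e^{d/3}$ calls cannot compute it for every structure (Corollary 1). After adding a small multiple of the Huber loss to the L$_2$ criterion at the true precision, every stationary point has limiting risk within a constant factor of $V$.

Section 2 sets up the model, Section 3 states the general results, and Section 4 gives the examples. Section 5 discusses limitations. All proofs are in the supplement that follows.

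### 1.1 Related Work

Fitting M-estimators by least squares on modified residuals is classical (Huber, 1981), and Liu et al. (2023) fit the L$_2$E by weighted least squares. Loh (2017) and Mei et al. (2018) bound the error of stationary points of nonconvex robust losses under distributional assumptions on the design. Our upper bound uses a first-order argument of the kind found there and in Kakade et al. (2011). The new point is that this argument, optimized over the score, is matched exactly by a lower bound for all plug-and-play procedures.

#### 1.1.1 Regression with contaminated responses

The closest work is Chen et al. (2021). They ask whether the prediction error under response contamination can be made independent of the range $R$ of the regression function. For linear models with Euclidean norm bounds, they obtain limiting squared error $O(\epsilon^2\sigma^2\log(1/\epsilon))$ in polynomial time by semidefinite programming. They also show that convex M-estimators can have error $\Omega(\epsilon^3\sigma R)$. We show that for general convex structures, every procedure making at most $e^{d/3}$ solver calls pays a factor $R$, and we find the sharp order $\epsilon^2\sigma R$ and its constant.

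For Gaussian designs, Dalalyan and Thompson (2019) analyze penalized Huber regression. Diakonikolas et al. (2026) prove statistical query and low-degree barriers to improving on error $\epsilon\sigma$ for such designs. The range plays no role in those results.

#### 1.1.2 Reductions to solvers and computational lower bounds

Blanc (2026) and Klivans et al. (2026) reduce robust Boolean classification to empirical risk minimization, and the latter reach the optimal error with polynomially many calls. Our results show that the analogous statement fails for convex least squares.

We borrow several ideas. Hiding a point outside a ball from an optimization oracle is standard in algorithmic convexity (Brieden et al., 2001). A vanishing conditional mean is a known source of difficulty in Gaussian single-index models (Damian et al., 2024). Proposition 4 uses pairwise tests in the manner of Birgé (2006). Theorem 2 uses the Gaussianization of Ma and Wu (2015), the cloning of Brennan et al. (2018), and a version of the Bernoulli rotations of Brennan and Bresler (2020) in which we draw the matrix from a posterior distribution.

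## 2 Robust regression with a least squares solver

### 2.1 Regression model formulation

Let $\Theta=[0,R]$, and let responses take values in a compact metric space $\mathcal Y$. For real responses we take $\mathcal Y=[-\infty,\infty]$. A *noise model* assigns to each $\theta\in\Theta$ a nonempty convex set $\mathcal P_\theta$ of distributions on $\mathcal Y$, such that
$$\mathcal M=\{(\theta,P):P\in\mathcal P_\theta\}$$
is closed in the weak topology. Thus $\mathcal M$ is compact. Huber contamination of any weakly continuous family, such as a Gaussian, Poisson, Bernoulli or Weibull family, is a noise model. We write $Pf=\int f\,dP$.

A *structure of effective dimension* $d\ge1$ is a closed convex set $C\subset\Theta^n$ of fitted values with
$$w(C):=E\sup_{\beta\in C}\langle g,\beta\rangle\le R\sqrt{dn},\qquad g\sim N(0,I_n).$$
The intersection of $\Theta^n$ with a $p$-dimensional subspace qualifies with $d=p$. If the columns of $X\in\mathbb R^{n\times p}$ have norm at most $\sqrt n$, then the *Lasso structure*
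$$C=\{t\mathbf 1+Xb:\|b\|_1\le B\}\cap\Theta^n\tag{1}$$
qualifies with any $d\ge2(B/R)^2\log(2p)$.

An *instance* consists of a structure $C$, a vector $\theta\in C$, and distributions $P_i\in\mathcal P_{\theta_i}$. We observe independent $y_i\sim P_i$. The *risk* of an estimator $\hat\theta$ is $n^{-1}E\|\hat\theta-\theta\|^2$. We may assume $\hat\theta\in\Theta^n$, since clipping does not increase the risk.

The non-robust solver is the Euclidean projection $z\mapsto\operatorname{proj}_C(z)$. A *plug-and-play procedure* knows $\mathcal M$, $n$, $d$ and $y$, but learns about $C$ only by calling the solver at $K$ adaptively chosen points. It may randomize, and its other computations are unrestricted. Let $\mathcal R(n,d,K)$ be the infimum over these procedures of the largest risk over all instances.

### 2.2 Two variances

Given a prior on $\mathcal M$, draw $(T,P)$ from it and then draw $Y\sim P$. The prior is *mean independent* if $E[T\mid Y]=ET$. Define
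$$V=\sup\{\operatorname{Var}T:\text{the prior is mean independent}\},$$
$$U=\omega^2/4,\qquad\omega=\max\{|\theta-\theta'|:\mathcal P_\theta\cap\mathcal P_{\theta'}\ne\emptyset\}.$$
If $T$ and $Y$ are independent, the law of $Y$ lies in $\mathcal P_T$ almost surely, so $T$ is confined to an interval of length $\omega$. Hence $U$ is the largest variance under independence, attained by a two-point prior, and $U\le V$.

## 3 Computational framework

**Theorem 1.** *Fix a noise model, and let $d\to\infty$, $d/n\to0$ and $K\to\infty$. Then*
$$\mathcal R(n,d,K)\longrightarrow\begin{cases}V&\text{if }K\le e^{d/3},\\ U&\text{if }(\log K)/d\to\infty.\end{cases}$$
*The limiting minimax risk of unrestricted estimators that know $C$ is also $U$.*

The theorem follows directly from Propositions 1–4 below.

### 3.1 A general algorithm

A *score* is a measurable function $\psi:\mathcal Y\times\Theta\to[-M,M]$ that is $L$-Lipschitz in its second argument. We apply it to vectors coordinatewise.

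> **Algorithm 1** (pseudo-response iteration). Choose any $\beta^{(0)}\in\Theta^n$ and $K\ge2$.
> 1. For $k=0,\dots,K-1$, set $\beta^{(k+1)}=\operatorname{proj}_C\big(\beta^{(k)}+L^{-1}\psi(y,\beta^{(k)})\big)$.
> 2. Return $\beta^{(k+1)}$ for the $k\ge1$ that minimizes $\|\beta^{(k+1)}-\beta^{(k)}\|$.

With $\psi(y,t)=(y-t)e^{-\tau^2(y-t)^2/2}$ and $L=1$, step 1 is the update of Chi and Chi (2022) for an identity design. The algorithm depends only on $\psi/L$, so the normalization of the score matters only in the analysis. We call $\hat\beta\in C$ *stationary* if $\langle\psi(y,\hat\beta),\beta-\hat\beta\rangle\le0$ for all $\beta\in C$. Define
$$\mathcal E(\psi)=\sup_{t\in\Theta}\ \sup_{(\theta,P)\in\mathcal M}\big\{(\theta-t)^2-(\theta-t)P\psi(\cdot,t)\big\}.$$

**Proposition 1.** *On every instance, the risk of Algorithm 1 is at most*
$$\mathcal E(\psi)+3R(M+RL)\sqrt{d/n}+\sqrt{8MLR^3/(K-1)}.$$
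*Any measurable choice of stationary point satisfies this bound without the last term.*

**Proposition 2.** *For every noise model, $\inf_\psi\mathcal E(\psi)=V$, where the infimum is over all scores.*

### 3.2 Algorithmic intuition

A solver reveals a direction of $C$ only when its input is linearly correlated with that direction. Under a mean independent prior, no function of $y$ is correlated with $\theta-(ET)\mathbf 1$. The data may be enough to recognize $\theta$ once it is proposed, but they give no way to ask the solver for it.

Conversely, suppose that no mean independent prior has large variance. By duality, a single score then correlates with every large error vector. At a stationary point that correlation is at most zero, so the error cannot be large.

### 3.3 Limits on robustifying existing solvers

**Proposition 3.** *For all $n$, $K$ and $d\ge1$,*
$$\mathcal R(n,d,K)\ge V-R^2Ke^{-d/2}.$$
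*This remains true if each call may minimize an arbitrary differentiable strictly convex function over $C$, such as a positively weighted sum of squares. Moreover, every estimator has worst-case risk at least $U$, even if it knows $C$.*

**Proposition 4.** *For every $\eta>0$ there is $c=c(\mathcal M,\eta)$ such that $\mathcal R(n,d,K)\le U+\eta$ whenever $n\ge cd$ and $K\ge e^{cd}$.*

### 3.4 Estimators that see the design

Proposition 3 concerns a structure hidden inside a solver. We now consider the Lasso structure (1), with $X$, $t$ and $B$ given to the estimator.

Consider an $n\times p$ binary matrix whose rows are divided into $\ell$ known blocks of equal size. Under the null hypothesis, its entries are independent fair bits. Under the alternative, we choose one row from each block and $k$ columns uniformly at random, and set the resulting submatrix to one.

**Conjecture** ($k$-part bipartite planted clique; Brennan and Bresler, 2020, Conjecture 2.3). *If $n$ and $p$ are polynomially related, $\ell=o(\sqrt n)$ and $k=o(\sqrt p)$, then no randomized polynomial-time test has both error probabilities tending to zero.*

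As is usual for such reductions, we treat real arithmetic and Gaussian sampling as exact. A prior is *sampleable* if $Y$, and $T$ given $Y$, can be sampled in polynomial time.

**Theorem 2.** *Assume the conjecture. Fix a sampleable mean independent prior, $\alpha\in(1/2,1)$ and $\eta>0$. No randomized polynomial-time estimator has risk at most $\operatorname{Var}T-\eta$, for all large $n$, on all Lasso instances with $p=n^3$ and $2(B/R)^2\log(2p)\le n^\alpha$.*

Projection onto (1) is a convex quadratic program. On these instances Algorithm 1 therefore achieves $V+\eta+o(1)$ in polynomial time, while unrestricted estimators achieve $U+o(1)$.

## 4 Examples of robust structured regression

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Every lower bound on $V$ in this section comes from an explicit sampleable prior, so Theorem 2 applies to it.

### 4.1 Arbitrary outliers

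Let $0<\epsilon<1/2$ and $\mathcal P_\theta=\{(1-\epsilon)N(\theta,\sigma^2)+\epsilon Q:Q\text{ arbitrary}\}$. Put $\Gamma=\max_c\phi(c)\Phi(c)\approx0.2434$.

**Theorem 3.** *If $R\ge\sigma$, then*
$$U=\min\Big\{\sigma\Phi^{-1}\Big(\frac1{2-2\epsilon}\Big),\frac R2\Big\}^2,\qquad V\ge\frac{\epsilon^2\sigma R}8.$$
*As $\epsilon\to0$ and $R/\sigma\to\infty$,*
$$U\sim\frac\pi2\epsilon^2\sigma^2,\qquad V\sim\frac{\epsilon^2\sigma R}{16\,\Gamma}.$$
*In this limit, a multiple of the Huber score with threshold $h\sigma$, for a sufficiently small fixed $h$, satisfies $\mathcal E(\psi)\le(1.23+o(1))V$.*

For large $R$, the limit $U$ is the squared minimax bias of Huber (1964) for a single location parameter. The plug-and-play limit exceeds it by a factor of order $R/\sigma$.

### 4.2 Separated outliers

Redescending methods such as the L$_2$E are designed for outliers that lie far from the signal. Accordingly, let
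$$\mathcal P_\theta=\big\{(1-\epsilon')N(\theta,\sigma^2)+\epsilon'Q:\ 0\le\epsilon'\le\epsilon,\ Q(|y-\theta|<\Delta\sigma)=0\big\},$$
and assume
$$0<\epsilon\le1/10,\qquad\Delta\ge6\sqrt{\log(1/\epsilon)},\qquad R\ge4\Delta\sigma.\tag{2}$$

**Theorem 4.** *Under (2), $U=0$ and $\epsilon^3\sigma R/4\le V\le27\epsilon^3\sigma R$. Moreover, $\mathcal E(\psi)\le27\epsilon^3\sigma R$ for*
$$\psi(y,t)=\frac R\epsilon\Big\{re^{-r^2/2}+4\epsilon\operatorname{clip}(r)\Big\},\qquad r=\frac{y-t}\sigma,$$
*where $\operatorname{clip}(r)=\max\{-1,\min\{1,r\}\}$.*

This is the L$_2$E score at precision $1/\sigma$ plus a small Huber term, so it redescends to a positive level.

### 4.3 Minimizing the L$_2$ criterion

In the model of Section 4.2, fix a compact interval $I\subset(0,\infty)$ containing $1/\sigma$. The joint criterion of Chi and Chi (2022) is
$$h(\beta,\tau)=\frac\tau{2\sqrt\pi}-\frac{2\tau}n\sum_{i=1}^n\phi\big(\tau(y_i-\beta_i)\big).$$
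For an estimator $(\hat\beta,\hat\tau)\in C\times I$, let $\zeta=h(\hat\beta,\hat\tau)-\min_{C\times I}h$.

**Proposition 5.** *Under (2), the risk of $\hat\beta$ is at most $R^2(10e^{-\Delta^2/72}+400\sigma E\zeta)+o(1)$, uniformly over instances as $d/n\to0$.*

Combining this with the lower bounds gives the following.

**Corollary 1.** *Assume (2) and $\Delta^2\ge72\log\{80R/(\epsilon^3\sigma)\}$. Let $d\to\infty$ and $d/n\to0$. Every plug-and-play procedure that makes at most $e^{d/3}$ calls and returns a point of $C\times I$ has $E\zeta\ge\epsilon^3/(3200R)-o(1)$ on some instance. Under the conjecture, no polynomial-time algorithm has $E\zeta\le\epsilon^3/(4000R)$ on all the instances of Theorem 2 for all large $n$.*

Indeed, the condition on $\Delta$ makes $10R^2e^{-\Delta^2/72}$ at most $\epsilon^3\sigma R/8$, half the lower bound of Theorem 4. The hypotheses hold, for example, with $\Delta=R/(4\sigma)$ and $R/\sigma$ large.

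## 5 Discussion

The gap between plug-and-play estimation and optimal estimation is the gap between mean independence and independence in a one-observation problem. For a new noise model, the best procedure is found by minimizing $\mathcal E(\psi)$. This is a convex problem that involves neither $n$ nor the structure.

Our lower bounds concern the worst case over structures. They give no obstruction for bounded isotonic regression, whose effective dimension is bounded. We assume clean covariates and a known noise model, and we have not optimized the remainder terms. We also do not determine the limiting risk in the window where $\log K$ is a large constant multiple of $d$.

## Supplementary Material

### S1 Proof of Proposition 1

**Lemma 1.** *Fix an instance. Let the functions $F_i(y,t)$ be bounded, measurable and $\Lambda$-Lipschitz in $t$, with $F_i(\cdot,\theta_i)=0$. Then*
$$Z=\sup_{\beta\in C}\frac1n\sum_i\{P_iF_i(\cdot,\beta_i)-F_i(y_i,\beta_i)\}$$
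*satisfies $Z\ge0$ and $EZ\le3\Lambda R\sqrt{d/n}$.*

*Proof.* Taking $\beta=\theta$ gives $Z\ge0$. Let $\xi_i$ be independent random signs. Symmetrization, contraction, and the comparison of Rademacher with Gaussian averages (Ledoux and Talagrand, 1991) give, in turn,
$$nEZ\le2E\sup_{\beta\in C}\sum_i\xi_iF_i(y_i,\beta_i)\le2\Lambda E\sup_{\beta\in C}\langle\xi,\beta\rangle\le\sqrt{2\pi}\,\Lambda w(C).\qquad\square$$

Algorithm 1 is projected gradient descent on $F(\beta)=-\sum_i\int_0^{\beta_i}\psi(y_i,u)\,du$. This function has an $L$-Lipschitz gradient and varies by at most $MRn$ on $\Theta^n$. For $k\ge1$, step $k$ decreases $F$ by at least $\frac L2\|\beta^{(k+1)}-\beta^{(k)}\|^2$. The selected step therefore has length $s$ with $s^2\le2MRn/\{L(K-1)\}$.

Let $\hat\beta=\beta^{(k+1)}$ be the output. The optimality condition for the projection gives $\langle\psi(y,\beta^{(k)}),\theta-\hat\beta\rangle\le LsR\sqrt n$. Since $\psi$ is Lipschitz,
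$$n^{-1}\langle\psi(y,\hat\beta),\theta-\hat\beta\rangle\le2LsR/\sqrt n\le\sqrt{8MLR^3/(K-1)}.$$
At a stationary point the left side is at most zero. By the definition of $\mathcal E$,
$$\frac{\|\hat\beta-\theta\|^2}n\le\mathcal E(\psi)+\frac1n\sum_i(\theta_i-\hat\beta_i)P_i\psi(\cdot,\hat\beta_i)\le\mathcal E(\psi)+\frac{\langle\psi(y,\hat\beta),\theta-\hat\beta\rangle}n+Z.$$
Here $Z$ is as in Lemma 1, with $F_i(y,t)=(\theta_i-t)\psi(y,t)$ and $\Lambda=M+RL$. Taking expectations finishes the proof. $\square$

### S2 Proof of Proposition 2

For bounded measurable $f$, put
$$e(t,f)=\sup_{(\theta,P)\in\mathcal M}\{(\theta-t)^2-(\theta-t)Pf\}.$$
A mean independent prior with mean $t$ has $E[(T-t)f(Y)]=0$, so
$$\operatorname{Var}T\le e(t,f).\tag{3}$$
Hence $V\le\mathcal E(\psi)$ for every score.

For the converse, fix $t$. The quantity $E[(T-t)^2-(T-t)f(Y)]$ is affine and continuous in the prior, and also in $f\in C(\mathcal Y)$. The priors form a compact convex set. By the minimax theorem of Sion (1958),
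$$\inf_{f\in C(\mathcal Y)}e(t,f)=\max_{\text{priors}}\ \inf_{f\in C(\mathcal Y)}E[(T-t)^2-(T-t)f(Y)].$$
The inner infimum is $-\infty$ unless $E[(T-t)f(Y)]=0$ for all continuous $f$. In that case $E[T\mid Y]=t$, and the infimum equals $\operatorname{Var}T\le V$.

Given $\eta>0$, there is thus an $f_t$ with $e(t,f_t)<V+\eta$. The map $u\mapsto e(u,f_t)$ is Lipschitz, so this inequality persists for $u$ in a neighborhood of $t$. Cover $\Theta$ by finitely many such neighborhoods, belonging to points $t_j$, and take a subordinate Lipschitz partition of unity $(\chi_j)$. Then $\psi(y,t)=\sum_j\chi_j(t)f_{t_j}(y)$ is a score. Since $e(t,\cdot)$ is convex, $\mathcal E(\psi)\le V+\eta$. $\square$

### S3 Proof of Proposition 3

Take a mean independent prior with positive variance and mean $t\in(0,R)$. If there is none, then $V=0$ and the first bound is trivial. Draw $(\theta_i,P_i)$ independently from the prior. With $\rho=R\sqrt d/2$, let
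$$C_0=\{\beta\in\Theta^n:\|\beta-t\mathbf 1\|\le\rho\},\qquad C=\operatorname{conv}(C_0\cup\{\theta\}).$$
For every $\theta$ this is an instance, because
$$w(C)\le\rho\sqrt n+E_g\langle g,\theta-t\mathbf 1\rangle_+\le\rho\sqrt n+R\sqrt{n/(2\pi)}\le R\sqrt{dn}.$$

Run the procedure on $y$ with the solver for $C_0$. Its answers $u_1,\dots,u_K$ and its output $\tilde\theta$ depend only on $y$ and the random seed. Given these, the $\theta_i$ are independent, lie in $[0,R]$ and have mean $t$. This has two consequences. First, $n^{-1}E\|\tilde\theta-\theta\|^2\ge\operatorname{Var}T$. Second, by Hoeffding's inequality,
$$\langle u_k-t\mathbf 1,\theta-t\mathbf 1\rangle\le\rho^2\quad\text{for all }k\le K,\tag{4}$$
except with probability $Ke^{-2\rho^2/R^2}=Ke^{-d/2}$.

We claim that under (4) the solver for $C$ gives the same answers. Let $u_k$ minimize the $k$th objective $F$ over $C_0$. The box and the ball share an interior point, so their normal cones add:
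$$-\nabla F(u_k)=v+\kappa(u_k-t\mathbf 1).$$
Here $v$ is normal to $\Theta^n$ at $u_k$, $\kappa\ge0$, and $\kappa=0$ unless $\|u_k-t\mathbf 1\|=\rho$. Therefore
$$\langle-\nabla F(u_k),\theta-u_k\rangle\le\kappa\{\langle u_k-t\mathbf 1,\theta-t\mathbf 1\rangle-\rho^2\}\le0.$$
The optimality inequality thus holds at $\theta$ as well as on $C_0$, and hence on $C$. So $u_k$ is the unique minimizer over $C$.

By induction on $k$, the two runs coincide under (4). The loss is at most $R^2$, so the average risk is at least $\operatorname{Var}T-R^2Ke^{-d/2}$. Now take the supremum over priors.

For the last claim, take $P\in\mathcal P_s\cap\mathcal P_{s'}$ with $|s-s'|=\omega$. Let $C$ be the segment joining $s\mathbf 1$ and $s'\mathbf 1$, which has $w(C)\le R\sqrt n$. Both endpoints can generate the data law $P^{\otimes n}$, so the risk at one of them is at least $\omega^2/4$. $\square$

### S4 Proof of Proposition 4

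*Tests.* Fix $\gamma>0$. Let $H(s,t)$ be the continuous function of $|s-t|$ that equals $0$ up to $\omega+\gamma$, equals $1$ from $\omega+2\gamma$ on, and is linear in between.

If $s-t\ge\omega+\gamma$, the compact convex sets $\mathcal P_s$ and $\mathcal P_t$ are disjoint. Hence some continuous $f$ has $Pf>1$ on $\mathcal P_s$ and $Pf<-1$ on $\mathcal P_t$. Since $\mathcal M$ is compact, the same $f$ works for all nearby pairs. A finite Lipschitz partition of unity gives a bounded $f(y,s,t)$, uniformly Lipschitz in $(s,t)$, with these properties on the whole triangle $s-t\ge\omega+\gamma$.

On this triangle set $G(y,s,t)=H(s,t)f(y,s,t)$ and $G(y,t,s)=-G(y,s,t)$. Set $G=0$ for the remaining pairs. Then $G$ is antisymmetric, both $G$ and $H$ are $\Lambda$-Lipschitz in $s$ and $t$ for some $\Lambda\ge1$, and
$$PG(\cdot,s,t)\ge H(s,t)\qquad\text{for all }s,t\in\Theta,\ P\in\mathcal P_s.\tag{5}$$

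*Candidates.* Fix $\delta>0$, and put $\kappa=\delta/(4\Lambda)$ and $v=\kappa^2\sqrt{n/d}/(2R)$. Call the solver at $K$ independent $N(0,v^2I_n)$ points, and let $\mathcal N\subset C$ be the set of answers.

Let $A=\{z:\|\operatorname{proj}_C(z)-\theta\|\le\kappa\sqrt n\}$. For $z=\theta+vg$,
$$E\|\operatorname{proj}_C(z)-\theta\|^2\le vE\langle g,\operatorname{proj}_C(z)-\theta\rangle\le vw(C)\le\kappa^2n/2.$$
So $A$ has probability at least $1/2$ under $N(\theta,v^2I_n)$. By the Cauchy–Schwarz inequality, its probability under $N(0,v^2I_n)$ is at least
$$\tfrac14e^{-\|\theta\|^2/v^2}\ge\tfrac14e^{-4R^4d/\kappa^4}.$$
If $K\ge e^{cd}$ with $c$ large, then with probability at least $1-\delta$ some $a^*\in\mathcal N$ lies within $\kappa\sqrt n$ of $\theta$.

*Selection.* Define
$$S(a)=\max_{\beta\in\mathcal N}\frac1n\sum_i\{H(a_i,\beta_i)-G(y_i,a_i,\beta_i)\},\qquad\mathcal A=\{a\in\mathcal N:S(a)\le\delta\}.$$
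Output the center of the smallest ball containing $\mathcal A$, or $0$ if $\mathcal A$ is empty.

By (5), Lemma 1 and Markov's inequality, $S(\theta)\le\delta/2$ with probability at least $1-\delta$, provided $n\ge cd$ with $c$ large. On both events, $S(a^*)\le\delta/2+2\Lambda\kappa=\delta$, so $a^*\in\mathcal A$.

*Radius.* For $a,a'\in\mathcal A$, add the two defining inequalities. Antisymmetry gives $n^{-1}\sum_iH(a_i,a_i')\le\delta$.

The center of the smallest ball is a convex combination of points of $\mathcal A$ on its boundary. Its squared radius is therefore $\sum_i\operatorname{Var}a_i$ for some random $a\in\mathcal A$. Let $a'$ be an independent copy, and put $p_i=\Pr(|a_i-a_i'|\ge\omega+2\gamma)$. The average of the $p_i$ is at most $\delta$.

Suppose $p_i<1/4$. Let $l$ be the least number with $\Pr(a_i\le l)>\sqrt{p_i}$, and $u$ the greatest with $\Pr(a_i\ge u)>\sqrt{p_i}$. Then $\Pr(a_i\notin[l,u])\le2\sqrt{p_i}$. Also $\Pr(a_i\le l,\,a_i'\ge u)>p_i$, which forces $u-l<\omega+2\gamma$. Hence
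$$\operatorname{Var}a_i\le(\omega/2+\gamma)^2+2R^2\sqrt{p_i}.$$
This bound is trivial when $p_i\ge1/4$. By Jensen's inequality, the risk is at most
$$\Big(\big\{(\omega/2+\gamma)^2+2R^2\sqrt\delta\big\}^{1/2}+\kappa\Big)^2+2\delta R^2.$$
Choose $\gamma$ and then $\delta$ small. $\square$

### S5 Proof of Theorem 2

Suppose such an estimator exists, and let $t=ET$. Fix $\alpha'\in(1/2,\alpha)$. Consider the planted clique problem with $\ell$ blocks of size $m\asymp n^{\alpha'}$, and with $k=n$ and $p=n^3$. These parameters satisfy the conditions of the conjecture. Under the alternative, let $u\in\{0,1\}^n$ indicate the planted rows and let $S$ be the set of planted columns. Under the null, put $u=0$. Below, a *Gaussian matrix* has independent $N(0,1)$ entries.

*Step 1: Gaussian copies.* Let $\mu_0=1/\log n$. Let $Q_1$ be $N(\mu_0,1)$ conditioned on its likelihood ratio against $N(0,1)$ being at most $3/2$. The discarded mass is $e^{-\Omega(\log^2n)}$. So for large $n$, $Q_0=2N(0,1)-Q_1$ is a distribution, and both laws can be sampled by rejection.

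Replace each bit $b$ by a draw from $Q_b$. Up to total variation $o(1)$, the result is $W_0=\mu_0u\mathbf 1_S^\top$ plus a Gaussian matrix.

Let $r=\lceil\log n\rceil$, and draw Gaussian matrices $Z_1,\dots,Z_r$ with average $\bar Z$. Given $(u,S)$, the matrices $W_0/\sqrt r+Z_j-\bar Z$ are independent. Each equals $\mu u\mathbf 1_S^\top$ plus a Gaussian matrix, where $\mu=\mu_0/\sqrt r$. We apply the next steps independently to each such copy $W$, and we argue conditionally on $(u,S)$.

*Step 2: a regression problem.* Draw $y_1,\dots,y_n$ independently from the law of $Y$. Form a block diagonal $n\times n$ matrix $A$ as follows. For $i$ and $j$ in the same block, draw $A_{ij}$ independently from the law of $T-t$ given $Y=y_i$.

By mean independence, these entries are centered given $y$. An $m\times m$ matrix of independent centered entries bounded by $R$ has operator norm at most $s=c_0R\sqrt m$, except with probability $2e^{-m}$, where $c_0$ is an absolute constant (Vershynin, 2018, Theorem 4.4.5). Discard the copy if $\|A\|>s$, which has probability $o(1)$.

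Otherwise take a fresh Gaussian matrix $Z$ and set
$$\tilde X=s^{-1}AW+(I_n-s^{-2}AA^\top)^{1/2}Z=(\mu/s)(Au)\mathbf 1_S^\top+N.$$
Given $(A,y)$, the matrix $N$ is Gaussian. Apart from the discarded event, we may therefore treat $N$ as independent of an unconditioned pair $(A,y)$.

Run the estimator on $y$ with $X=\tilde X/2$, intercept $t$ and $B=10s/\mu$, and call its clipped output $\hat\theta$. Note that $2(B/R)^2\log(2p)=O(m\log^4n)\le n^\alpha$ for large $n$.

*Step 3: validity under the alternative.* Put $\theta=t\mathbf 1+Au\in\Theta^n$. Each block has exactly one planted row, so the pairs $(\theta_i,y_i)$ are independent copies of $(T,Y)$. Moreover, $X$ is a function of $(\theta,N)$. Given $(X,\theta)$, the $y_i$ are thus independent, with the laws of $Y$ given $T=\theta_i$. These laws lie in $\mathcal P_{\theta_i}$, because that set is closed and convex.

Standard Gaussian bounds show that the following hold with probability $1-o(1)$:

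- every column of $X$ has norm at most $\sqrt n$;
- $\|N\mathbf 1_S\|\le2n$;
- the submatrix of $N$ outside the columns $S$ has $n$th singular value at least $\sqrt p/2$.

For $b^0=s\mathbf 1_S/(\mu n)$ we then have $\tilde Xb^0=\theta-t\mathbf 1+e$ with $\|e\|\le2s/\mu$. There is a $b^1$ supported outside $S$ with $\tilde Xb^1=-e$ and
$$\|b^1\|_1\le\sqrt p\,\|b^1\|\le2\|e\|\le4s/\mu.$$
Hence $\theta=t\mathbf 1+X(2b^0+2b^1)$ belongs to the structure (1). So $(X,\theta)$ defines a valid instance with probability $1-o(1)$, and $n^{-1}E\|\hat\theta-\theta\|^2\le\operatorname{Var}T-\eta+o(1)$.

*Step 4: the test.* With $A_j$ denoting column $j$ of $A$, compute
$$J=\frac1n\sum_{\text{blocks}}\ \max_{j\in\text{block}}\langle\hat\theta-t\mathbf 1,A_j\rangle.$$
Reject the null if $J>\eta/4$ for some retained copy.

Under the alternative, $J\ge J_0:=n^{-1}\langle\hat\theta-t\mathbf 1,\theta-t\mathbf 1\rangle$. We have $|J_0|\le R^2$ and
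$$2EJ_0\ge n^{-1}E\big\{\|\theta-t\mathbf 1\|^2-\|\hat\theta-\theta\|^2\big\}\ge\eta-o(1).$$
Each copy thus rejects with probability at least $\eta/(5R^2)$ for large $n$. The copies are independent and $r\to\infty$, so the power tends to one.

Under the null, $\hat\theta$ is independent of $A$ given $y$. Each $\langle\hat\theta-t\mathbf 1,A_j\rangle$ is then conditionally a sum of $m$ independent centered terms bounded by $R^2$. Rejection requires one of these sums to exceed $\eta m/4$. By Hoeffding's inequality, this has probability at most $rne^{-\eta^2m/(32R^4)}\to0$. The test contradicts the conjecture. $\square$

### S6 Proof of Theorem 3

From here on we rescale so that $\sigma=1$.

**Lemma 2.** *Suppose two finite convex combinations satisfy $\sum_ja_jP_j=\sum_kb_kP_k'$, where $(\theta_j,P_j)$ and $(\theta_k',P_k')$ lie in $\mathcal M$ and $\theta_j<t<\theta_k'$. Then there is a mean independent prior with variance*
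$$\frac{\sum_ja_j(t-\theta_j)+\sum_kb_k(\theta_k'-t)}{\sum_ja_j/(t-\theta_j)+\sum_kb_k/(\theta_k'-t)}.$$

*Proof.* Give the points weights proportional to $a_j/(t-\theta_j)$ and $b_k/(\theta_k'-t)$. Then $E[(T-t)f(Y)]=0$ for all bounded $f$, and the display equals $E(T-t)^2$. $\square$

Two laws $A$ and $A'$ have a common $\epsilon$-contamination exactly when $\mathrm{TV}(A,A')\le\epsilon/(1-\epsilon)$. To construct one, take $(1-\epsilon)\max(A,A')$ and put the remaining mass at any point. Since $\mathrm{TV}(N(0,1),N(s,1))=2\Phi(s/2)-1$, the claims about $U$ follow.

*Lower bound on $V$.* Let $0<s\le R$ and $0<q<1$. The total variation distance between $N(0,1)$ and $(1-q)N(s,1)+qN(R,1)$ is at most
$$q+\int\{(1-q)\phi(y-s)-\phi(y)\}_+\,dy.\tag{6}$$
If (6) is at most $\epsilon$, we obtain $P_0=(1-q)P_s+qP_R$ with each $P_x\in\mathcal P_x$. Apply Lemma 2 with $t=s/2$. The numerator is at least $qR$ and the denominator is at most $4/s$, so $V\ge qsR/4$.

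The quantity (6) is at most $q+s/\sqrt{2\pi}$. Taking $s=\epsilon$ and $q=\epsilon/2$ gives $V\ge\epsilon^2R/8$.

For the sharp constant, let $c_*\approx0.506$ maximize $\phi\Phi$, so that $\phi(c_*)=c_*\Phi(c_*)$. Take $q=c_*s$. With $Z\sim N(0,1)$, the quantity (6) equals
$$s\{c_*+E(Z-c_*)_+\}+O(s^2)=2\phi(c_*)s+O(s^2).$$
We may therefore take $s\sim\epsilon/\{2\phi(c_*)\}$, which gives $V\ge(1-o(1))\epsilon^2R/(16\Gamma)$.

*Upper bound on $V$.* We use (3), and by symmetry assume $t\le R/2$. Fix a small $\gamma>0$ and set
$$(c,\lambda)=\begin{cases}\big(c_*,\ (1+\gamma)R/\Phi(c_*)\big)&\text{if }t\le0.4R,\\ \big(0,\ 1.2(1+\gamma)R\big)&\text{if }0.4R<t\le R/2.\end{cases}$$
Since $\Phi(c_*)\approx0.694$, in both cases
$$\lambda\Phi(c)\ge(1+\gamma)(R-t),\qquad\lambda\Phi(-c)\ge(1+\gamma)t,\qquad\lambda/\phi(c)\le(1+\gamma)R/\Gamma.\tag{7}$$
Let $f(y)=\lambda\{1(y>t+c)-(1-\epsilon)\Phi(-c)-\epsilon/2\}$. Write $\delta=\theta-t$ and $D(\delta)=|\Phi(c)-\Phi(c-\delta)|$. For $P\in\mathcal P_\theta$,
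$$\delta^2-\delta Pf\le|\delta|\big[\,|\delta|-\lambda\{(1-\epsilon)D(\delta)-\epsilon/2\}\big].\tag{8}$$
We bound (8) on three ranges, using constants $0<a_0<a_1$ that depend only on $\gamma$.

- As $\delta\to\pm\infty$, $D(\delta)\to\Phi(\pm c)$. Also $-t\le\delta\le R-t$. By (7), the right side of (8) is nonpositive for $|\delta|\ge a_1$, if $a_1$ is large and $\epsilon$ is small.
- For $a_0\le|\delta|\le a_1$, the term in braces is bounded below by a positive constant when $\epsilon$ is small. The right side is then nonpositive for large $R$.
- For $|\delta|\le a_0$ with $a_0$ small, $D(\delta)\ge(1-\gamma)\phi(c)|\delta|$.

Maximizing the quadratic obtained on the last range gives
$$e(t,f)\le\frac{\lambda^2\epsilon^2}{16\{(1-\epsilon)(1-\gamma)\lambda\phi(c)-1\}}\le(1+o(1))\frac{1+\gamma}{1-\gamma}\cdot\frac{\epsilon^2R}{16\Gamma},$$
uniformly in $t$. Now let $\gamma\to0$.

*Huber score.* Take $\psi(y,t)=(\lambda/2)\operatorname{clip}((y-t)/h)$ with $\lambda=2(1+\gamma)R$. Then (8) holds for all $t$ with $D(\delta)=\frac12|E\operatorname{clip}((\delta+Z)/h)|$. This function increases in $|\delta|$ to $1/2$, and its slope at zero tends to $\phi(0)$ as $h\to0$. The same three ranges bound the limiting ratio $\mathcal E(\psi)/V$ by a number that tends to $2\Gamma/\phi(0)<1.23$ as $\gamma,h\to0$. $\square$

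### S7 Proof of Theorem 4

*The value of $U$.* Suppose $P\in\mathcal P_\theta\cap\mathcal P_{\theta'}$. The windows $|y-\theta|<\Delta$ and $|y-\theta'|<\Delta$ each have $P$-mass above $1/2$, so they overlap. On the overlap, $\phi(y-\theta)$ and $\phi(y-\theta')$ are proportional. Hence $\theta=\theta'$ and $U=0$.

*Lower bound.* Translate so that $\Theta=[-b,b]$, where $b=R/2\ge2\Delta$, and put $a=\epsilon^2/2$. We construct
$$P_x=(1-\epsilon)N(x,1)+\epsilon Q_x\in\mathcal P_x,\qquad x\in\{a,b\},$$
so that $(1-\epsilon)P_a+\epsilon P_b$ is symmetric about zero.

Let $\nu_x$ have density $\{\phi(y+x)-\phi(y-x)\}_+$. It is carried by $y<0$, its mass is at most $\min(x,1)$, and $N(x,1)+\nu_x$ is symmetric. The outliers must therefore supply $(1-\epsilon)^2\nu_a+\epsilon(1-\epsilon)\nu_b$, from the two budgets $\epsilon(1-\epsilon)Q_a$ and $\epsilon^2Q_b$.

Charge the part of $\epsilon(1-\epsilon)\nu_b$ on $y\le-\Delta$ to the first budget. Charge everything else to the second. The latter mass is at most $a+\epsilon\Phi(\Delta-b)\le\epsilon^2$. Split the unused mass of each budget equally between $\pm R$. Both separation constraints hold, and the mixture is symmetric.

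The mixture thus equals its reflection, which is a mixture of laws from $\mathcal P_{-a}$ and $\mathcal P_{-b}$. Lemma 2 with $t=0$ gives
$$V\ge\frac{(1-\epsilon)a+\epsilon b}{(1-\epsilon)/a+\epsilon/b}\ge\epsilon ab=\frac{\epsilon^3R}4.$$
The priors here and in S6 have finite support. Their response laws consist of atoms and explicit densities dominated by Gaussian mixtures. Rejection sampling and Bayes' formula show that they are sampleable.

*Upper bound.* By symmetry assume $\delta=\theta-t\ge0$. We have
$$E\big[(\delta+Z)e^{-(\delta+Z)^2/2}\big]=\frac{\delta e^{-\delta^2/4}}{2\sqrt2},\qquad E\operatorname{clip}(\delta+Z)\ge0.6\min(\delta,1).$$
The second bound holds because its left side is increasing and concave for $\delta\ge0$, and exceeds $0.6$ at $\delta=1$.

If $\delta\ge1$, then $P\psi(\cdot,t)\ge4R(0.54-0.1-e^{-1/2}/4)\ge R\ge\delta$. Hence $\delta^2-\delta P\psi(\cdot,t)\le0$.

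If $\delta\le1$, every outlier has $|r|\ge\Delta-1$, so $|r|e^{-r^2/2}\le\epsilon$ by (2). Then
$$P\psi(\cdot,t)\ge4R\Big(0.54\,\delta+\frac\delta{17\epsilon}-\frac{5\epsilon}4\Big).$$
Since $R\ge1$,
$$\delta^2-\delta P\psi(\cdot,t)\le4R\delta\Big(\frac{5\epsilon}4-\frac\delta{17\epsilon}\Big)\le27\epsilon^3R.$$
Thus $V\le\mathcal E(\psi)\le27\epsilon^3R$. $\square$

### S8 Proof of Proposition 5

Let $\bar h(\beta,\tau)=Eh(\beta,\tau)$ and $Z_n=\sup_{C\times I}|h-\bar h|$. For fixed $\tau$, Lemma 1 applied with both signs controls the deviations of $h(\beta,\tau)-h(\theta,\tau)$. The variance of $h(\theta,\tau)$ is $O(1/n)$. Finally, $h$ is Lipschitz in $\tau$ with an absolute constant. A finite grid on $I$ therefore shows that $EZ_n\to0$ uniformly as $d/n\to0$.

Put $\zeta'=\zeta+2Z_n$. Then
$$\bar h(\hat\beta,\hat\tau)\le\bar h(\theta,\tau)+\zeta'\qquad\text{for all }\tau\in I.\tag{9}$$
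Write $\delta_i=\beta_i-\theta_i$ and $P_i=(1-\epsilon_i)N(\theta_i,1)+\epsilon_iQ_i$. The function $\bar h$ is the average over $i$ of
$$\frac\tau{2\sqrt\pi}-\tau\sqrt{\frac2\pi}\left\{\frac{1-\epsilon_i}{\sqrt{1+\tau^2}}\exp\Big(-\frac{\tau^2\delta_i^2}{2(1+\tau^2)}\Big)+\epsilon_i\int e^{-\tau^2(y-\beta_i)^2/2}\,dQ_i(y)\right\}.$$
Since $\epsilon_i\le0.1$, we have $\bar h(\theta,1)<-0.22$. For every $\beta$ we also have
$$\bar h(\beta,\tau)\ge\frac\tau{2\sqrt\pi}-\tau\sqrt{\frac2\pi}\Big(\frac{0.9}{\sqrt{1+\tau^2}}+0.1\Big).$$
The right side is convex in $\tau$. It is below $-0.3$ at $\tau=1$ and above $-0.16$ at $\tau=1/3$ and $\tau=3$. It therefore exceeds $-0.16$ outside $[1/3,3]$. By (9), $\zeta'<0.06$ implies $\hat\tau\in[1/3,3]$.

For $\tau\in[1/3,3]$, the $i$th term of $\bar h(\beta,\tau)-\bar h(\theta,\tau)$ is at least $\tau\sqrt{2/\pi}$ times
$$\frac{0.9}{\sqrt{10}}\big(1-e^{-\delta_i^2/20}\big)-0.1e^{-(\Delta-|\delta_i|)_+^2/18}\ \ge\ 0.01\min(\delta_i^2,1)-0.1e^{-\Delta^2/72}.$$
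For $|\delta_i|\le\Delta/2$, this inequality holds term by term. For $|\delta_i|>\Delta/2\ge4.5$, its left side exceeds $0.08$.

Apply (9) with $\tau=\hat\tau$, and note that $\hat\tau\sqrt{2/\pi}\ge1/4$. We obtain
$$\frac1n\sum_i\min\{(\hat\beta_i-\theta_i)^2,1\}\le10e^{-\Delta^2/72}+400\zeta'.$$
This bound is trivial when $\zeta'\ge0.06$. Since $\delta^2\le R^2\min(\delta^2,1)$ for $|\delta|\le R$, taking expectations completes the proof. $\square$

## References

Birgé, L. (2006), "Model selection via testing: an alternative to (penalized) maximum likelihood estimators," *Annales de l'Institut Henri Poincaré B*, 42, 273–325.

Blanc, G. (2026), "Robust learning with optimal error," arXiv:2604.02555.

Brennan, M., and Bresler, G. (2020), "Reducibility and statistical-computational gaps from secret leakage," *COLT*; arXiv:2005.08099.

Brennan, M., Bresler, G., and Huleihel, W. (2018), "Reducibility and computational lower bounds for problems with planted sparse structure," *COLT*.

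Brieden, A., Gritzmann, P., Kannan, R., Klee, V., Lovász, L., and Simonovits, M. (2001), "Deterministic and randomized polynomial-time approximation of radii," *Mathematika*, 48, 63–105.

Chen, S., Koehler, F., Moitra, A., and Yau, M. (2021), "Online and distribution-free robustness: regression and contextual bandits with Huber contamination," *FOCS*; arXiv:2010.04157.

Chi, J. T., and Chi, E. C. (2022), "A user-friendly computational framework for robust structured regression with the L$_2$ criterion," *Journal of Computational and Graphical Statistics*, 31; arXiv:2010.04133.

Dalalyan, A., and Thompson, P. (2019), "Outlier-robust estimation of a sparse linear model using $\ell_1$-penalized Huber's M-estimator," *NeurIPS*.

Damian, A., Pillaud-Vivien, L., Lee, J. D., and Bruna, J. (2024), "Computational-statistical gaps in Gaussian single-index models," *COLT*.

Diakonikolas, I., Gao, C., Kane, D. M., Pensia, A., and Xie, D. (2026), "Robust regression with adaptive contamination in response: optimal rates and computational barriers," arXiv:2604.04228.

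Huber, P. J. (1964), "Robust estimation of a location parameter," *Annals of Mathematical Statistics*, 35, 73–101.

Huber, P. J. (1981), *Robust Statistics*, Wiley.

Kakade, S., Kalai, A. T., Kanade, V., and Shamir, O. (2011), "Efficient learning of generalized linear and single index models with isotonic regression," *NeurIPS*.

Klivans, A. R., Stavropoulos, K., Tikhonov, S., and Vasilyan, A. (2026), "Efficient robust learning at the information-theoretic limit," arXiv:2609.17655.

Ledoux, M., and Talagrand, M. (1991), *Probability in Banach Spaces*, Springer.

Liu, X., Chi, E. C., and Lange, K. (2023), "A sharper computational tool for L$_2$E regression," *Technometrics*, 65, 117–126.

Loh, P.-L. (2017), "Statistical consistency and asymptotic normality for high-dimensional robust M-estimators," *Annals of Statistics*, 45, 866–896.

Ma, Z., and Wu, Y. (2015), "Computational barriers in minimax submatrix detection," *Annals of Statistics*, 43, 1089–1116.

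Mei, S., Bai, Y., and Montanari, A. (2018), "The landscape of empirical risk for nonconvex losses," *Annals of Statistics*, 46, 2747–2774.

Scott, D. W. (2001), "Parametric statistical modeling by minimum integrated square error," *Technometrics*, 43, 274–285.

Sion, M. (1958), "On general minimax theorems," *Pacific Journal of Mathematics*, 8, 171–176.

Vershynin, R. (2018), *High-Dimensional Probability*, Cambridge University Press.
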